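# A LIOUVILLE THEOREM FOR THE GAP FUNCTIONS OF MINTY VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mastroeni's descent methods for Minty variational inequality use a regularizing term $\psi(y-x)$ which must make an inner minimization problem quasi-convex. We ask for which operators on $\mathbb R^n$ a single term does so on every compact convex feasible set. If $n\ge3$, the operator is continuous and strictly monotone, and $\psi$ has subcubic growth, then the operator must be affine. In the plane this is true for even $\psi$ and false in general. A term of cubic growth serves every monotone operator with Lipschitz Jacobian.

**Key words:** Minty variational inequality, gap function, quasi-convexity, monotone operator, Liouville theorem.

## 1 INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ and let $K\subset\mathbb R^n$ be nonempty, compact and convex. We consider the variational inequality and its counterpart due to Minty (1962):

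$$\text{find }x^*\in K\text{ s.t. }\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in K,\tag{VI}$$

$$\text{find }x^*\in K\text{ s.t. }\langle F(y),y-x^*\rangle\ge0,\quad\forall y\in K.\tag{VI*}$$

Fukushima (1992) reduced VI to the minimization on $K$ of the gap function

$$g(x):=\max_{y\in K}\Big[\langle F(x),x-y\rangle-\frac\alpha2\|y-x\|^2\Big],\qquad\alpha>0,$$

which is continuously differentiable on $\mathbb R^n$ whenever $F$ is. The same quadratic term serves all such operators and all feasible sets. Extensions are given by Zhu and Marcotte (1994) and surveyed by Pappalardo et al (2016).

Mastroeni (1999, 2005) developed a parallel theory for VI\*, based on

$$h(x):=-\min_{y\in K}\phi(x,y),\qquad\phi(x,y):=\langle F(y),y-x\rangle+H(x,y).$$

Two of his assumptions concern us. To obtain a descent direction, he requires $\nabla_xH+\nabla_yH=0$, which means $H(x,y)=\psi(y-x)$ (Yamashita et al (1997)). To obtain differentiability, he requires $\phi(x,\cdot)$ to be strictly quasi-convex for every $x\in K$. His example is an affine monotone operator with a positive definite quadratic $\psi$, and it works on every $K$.

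Which nonlinear operators also admit one term $\psi$ for all feasible sets? For continuous strictly monotone operators, the answer depends on the growth of $\psi$, on its symmetry and on the dimension. The table shows the operators that can occur when $\psi$ grows more slowly than $\|z\|^3$.

| | $\psi$ even | $\psi$ arbitrary |
|---|---|---|
| $n=1$ | also non-affine | also non-affine |
| $n=2$ | only affine | also non-affine |
| $n\ge3$ | only affine | only affine |

No smoothness of $F$ and no convexity of $\psi$ are assumed. The exponent 3 is exact, since a cubic term serves every monotone operator with Lipschitz Jacobian. In the cases marked "only affine", cubic size is needed even if $\psi$ is chosen anew for each large ball, unless $F$ is affine along all the lines of some direction.

We know of no earlier converse to Mastroeni's example. The closest rigidity result is that of Bianchi et al (2003): if $F$ and $-F$ are both pseudomonotone on $\mathbb R^n$, then $F$ is a positive function times an affine map with skew linear part. That hypothesis is two-sided, whereas ours is one-sided and contains an unknown function $\psi$. Debreu and Koopmans (1982) derived convexity properties from the quasi-convexity of a sum, but for summands in separate variables. On proper cones, convexity of $y\mapsto\langle F(y),y-x\rangle$ has many nonlinear instances, namely the gradients of barriers with negative curvature (Nesterov and Tunçel (2016)).

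Section 2 relates quasi-convexity to the differentiability of $h$ and treats the convex case. Section 3 proves the Liouville theorem. Section 4 deals with cubic terms and constructs the planar counterexample. The classical theorems that we use are stated in the Appendix.

We now fix the notation. $B_R$ is the closed ball of radius $R$ centred at the origin. A function $\psi:\mathbb R^n\to\mathbb R$ is *admissible* iff it is non-negative and continuously differentiable, with $\psi(0)=0$. These are the terms allowed by Mastroeni (2005). We put

$$m_\psi(R):=\max_{z\in B_R}\psi(z),\qquad\gamma(\psi):=\liminf_{R\to\infty}\frac{m_\psi(R)}{R^3},$$

and call $\psi$ *subcubic* iff $\gamma(\psi)=0$. From now on

$$\phi(x,y)=\langle F(y),y-x\rangle+\psi(y-x).$$

$F$ is *monotone* iff $\langle F(y)-F(x),y-x\rangle\ge0$ for all $x,y$. It is *strictly* monotone iff the inequality is strict for $x\ne y$, and *strongly* monotone iff $F-\mu I$ is monotone for some $\mu>0$. The *rank* of $F$ is the dimension of the affine hull of $F(\mathbb R^n)$, so a strictly monotone operator has rank $n$. A map is *affine along* $v\ne0$ iff it is affine on every line parallel to $v$.

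A function $f$ is *quasi-convex* iff $f(y_0)\le\max\{f(y_1),f(y_2)\}$ whenever $y_0$ lies strictly between $y_1\neq y_2$. It is *strictly* quasi-convex iff the inequality is always strict. We will use two elementary facts.

**(F1)** If $f:\mathbb R\to\mathbb R$ and $f(t)+\tau t$ is quasi-convex for every $\tau$, then $f$ is convex. Indeed, one can choose $\tau$ to equalize the values at the ends of a given interval. See Crouzeix (1977), and Khanh and Lassonde (2016) for the version in several variables with a single linear form.

**(F2)** A $C^2$ function on a convex set is strictly quasi-convex if $\partial_df=0$ implies $\partial_d^2f>0$ for every unit vector $d$. Indeed, it has no interior maximum on a segment.

Here $\partial_d$ is the derivative in the direction $d$. Derivatives $\partial_d\phi$ are taken in $y$. For $C^2$ data, with $z=y-x$,

$$\partial_d^2\phi(x,y)=2\langle\nabla F(y)d,d\rangle+\langle\partial_d^2F(y),z\rangle+\partial_d^2\psi(z).\tag{1.1}$$

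## 2 GAP FUNCTIONS AND CONVEXITY OF THE INNER PROBLEM

**Definition 2.1** *The pair $(F,\psi)$ fulfils condition* (Q) *on a convex set $K$ iff $\phi(x,\cdot)$ is quasi-convex on $K$ for every $x\in K$.*

Condition (Q) holds on every compact convex set iff it holds on $\mathbb R^n$. We first give two senses in which it is necessary for differentiability.

In the next two propositions, $F$ is continuous and monotone, $\psi$ is admissible and convex, and either $F$ is strictly monotone or $\psi$ is strictly convex. Then $y\mapsto-\nabla_x\phi(x,y)=F(y)+\nabla\psi(y-x)$ is injective. By Theorem 6.1, $h$ is differentiable at $x$ iff $\phi(x,\cdot)$ has a unique minimum point on $K$.

**Proposition 2.1** *The function $h$ is differentiable on $\mathbb R^n$ for every nonempty compact convex $K$ iff $\phi(x,\cdot)$ is strictly quasi-convex on $\mathbb R^n$ for every $x$.*

**Proof:** Strict quasi-convexity gives uniqueness. Conversely, let $f:=\phi(x,\cdot)$ and suppose that $f(y_0)\ge\max\{f(y_1),f(y_2)\}$, with $y_0$ strictly between $y_1$ and $y_2$. Let $c_i$ be the minimum of $f$ on $[y_0,y_i]$, and assume $c_1\ge c_2$.

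If $c_1=f(y_0)$, both ends of $[y_0,y_1]$ are minimum points on that segment. Otherwise let $y_3$ be the point of $[y_0,y_2]$ nearest to $y_0$ at which $f=c_1$. Then $f$ has two minimum points on $[y_1,y_3]$. □

**Proposition 2.2** *Let $K$ be compact and convex with nonempty interior, and let $x\in K$. If the gap function of $F+q$ is differentiable at $x$ for every $q\in\mathbb R^n$, then $\phi(x,\cdot)$ is convex on $K$.*

**Proof:** The argument is classical (see Soloviov (1993)). Let $f:=\phi(x,\cdot)$. By assumption, $f+\langle q,\cdot\rangle$ has a unique minimum point on $K$ for every $q$.

Let $\check f$ be the convex envelope of $f$ on $K$, and let $-q$ be a subgradient of $\check f$ at an interior point $y$. By Theorem 6.3, $y$ is a convex combination $\sum\lambda_iy_i$ of points of $K$, with $\lambda_i>0$ and $\check f(y)=\sum\lambda_if(y_i)$. Each $y_i$ minimizes $f+\langle q,\cdot\rangle$, so all of them equal $y$. Hence $f=\check f$ in the interior of $K$, and continuity completes the proof. □

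The growth of $\psi$ enters through the following lemma. Touching a function from above by a paraboloid is a standard device in the theory of viscosity solutions (Crandall et al (1992)).

**Lemma 2.1** *Let $\psi$ be admissible, $R,\lambda>0$ and $\|e\|=1$. There exist $z\in B_R$ and $p\in\mathbb R^n$ such that $\|z-\frac R2e\|^2\le m_\psi(R)/\lambda$ and*

$$\psi(z+d)\le\psi(z)+\langle p,d\rangle+\lambda\|d\|^2\quad\text{whenever }z+d\in B_R.$$

*If $\psi$ is even, then $(-z,-p)$ has the same properties for $-e$.*

**Proof:** Let $z$ maximize $\psi-\lambda\|\cdot-\frac R2e\|^2$ on $B_R$, and put $p:=2\lambda(z-\frac R2e)$. The two inequalities follow by comparing the value at $z$ with the values at $\frac R2e$ and at $z+d$. The last statement follows by reflection. □

**Proposition 2.3** *Let $F$ be continuous and $\psi$ admissible with $\gamma(\psi)<\infty$. If $\phi(x,\cdot)$ is convex on $\mathbb R^n$ for every $x$, then $F$ is differentiable and $\nabla F$ is Lipschitz with constant $128\gamma(\psi)$. In particular, $F$ is affine if $\psi$ is subcubic.*

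**Proof:** Fix $y,d$ and suppose that $\Delta:=F(y+d)+F(y-d)-2F(y)\neq0$. Apply Lemma 2.1 with $e=-\Delta/\|\Delta\|$, $R\ge4\|d\|$ and $\lambda=(16m_\psi(R)+1)/R^2$. Then $\|z-\frac R2e\|\le R/4$ and $z\pm d\in B_R$. For $x:=y-z$ we get

$$\begin{aligned}0&\le\phi(x,y+d)+\phi(x,y-d)-2\phi(x,y)\\&\le-\frac R4\|\Delta\|+\langle F(y+d)-F(y-d),d\rangle+2\lambda\|d\|^2.\end{aligned}$$

Divide by $R/4$ and take the lower limit as $R\to\infty$. This gives $\|\Delta\|\le L\|d\|^2$ with $L:=128\gamma(\psi)$.

The mollifications of $F$ satisfy the same inequality. Their components along unit vectors therefore have Hessians of norm at most $L$, so their Jacobians are $L$-Lipschitz. They converge locally uniformly to $F$, which inherits this property. □

## 3 THE LIOUVILLE THEOREM

Our aim is to pass from quasi-convexity to convexity. We first show that each component $\langle F,e\rangle$ is affine along some direction, and then that one direction serves all components. Translations in that direction will supply the linear perturbations needed in (F1).

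In Lemmas 3.1 and 3.2 we assume that:

1. $F$ is continuous on $\mathbb R^n$;
2. $R_j\to\infty$, $\psi_j$ is admissible, and $(F,\psi_j)$ fulfils (Q) on $B_{R_j}$;
3. $\delta_j:=m_{\psi_j}(R_j)/R_j^3\to0$.

**Lemma 3.1** *Let $\|e\|=1$ and $u:=\langle F,e\rangle$. At least one of the following holds:*

*(a) $u+\langle p,\cdot\rangle$ is quasi-convex on $\mathbb R^n$ for some $p$;*

*(b) $u$ is convex on every line orthogonal to some unit vector $a$.*

*If all the $\psi_j$ are even, the same alternative can be chosen for $e$ and $-e$, with opposite vectors $p$, or opposite vectors $a$.*

**Proof:** Put $r_j:=R_j/2$ and $\epsilon_j:=\sqrt{\delta_j}+1/j$. Apply Lemma 2.1 to $\psi_j$ with $R=R_j$ and $\lambda=\epsilon_jr_j$, and write the resulting pair as $(z_j,r_jp_j)$. Then

$$\|z_j/r_j-e\|^2\le8\delta_j/\epsilon_j\to0.$$

Let $y_0\in[y_1,y_2]$, $d_i:=y_i-y_0$ and $x_j:=y_0-z_j$. For large $j$, the points $x_j$, $y_i$ and $z_j+d_i$ lie in $B_{R_j}$. If $\phi_j$ corresponds to $\psi_j$, then

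$$\frac{\phi_j(x_j,y_i)-\phi_j(x_j,y_0)}{r_j}\le\Big\langle F(y_i)-F(y_0),\frac{z_j}{r_j}\Big\rangle+\frac{\langle F(y_i),d_i\rangle}{r_j}+\langle p_j,d_i\rangle+\epsilon_j\|d_i\|^2.$$

By (Q), the left side is non-negative for $i=1$ or $i=2$. Therefore

$$\max_{i=1,2}\big\{u(y_i)-u(y_0)+\langle p_j,y_i-y_0\rangle\big\}\ge-o(1),\tag{3.1}$$

uniformly for $y_1,y_2$ in bounded sets. The vectors $p_j$ do not depend on these points.

If a subsequence of $\{p_j\}$ converges to $p$, then (3.1) gives (a). Otherwise $\|p_j\|\to\infty$, and we may assume $p_j/\|p_j\|\to a$. Given $d\perp a$ and $\tau\in\mathbb R$, put

$$d^j:=d+\frac{\tau-\langle p_j,d\rangle}{\|p_j\|^2}\,p_j.$$

Then $d^j\to d$ and $\langle p_j,d^j\rangle=\tau$. Applying (3.1) to three points $y+t_id^j$ and passing to the limit, we find that $t\mapsto u(y+td)+\tau t$ is quasi-convex. By (F1), (b) holds.

In the even case, the sequence $\{-p_j\}$ can be used for $-e$. □

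**Lemma 3.2** *Suppose that $n\ge3$, or that $n=2$ and all the $\psi_j$ are even. Then, for every $e\neq0$, the function $u=\langle F,e\rangle$ is affine along some vector $v_e\ne0$.*

**Proof:** Let $\|e\|=1$ and apply Lemma 3.1 to $e$ and to $-e$, marking the vectors for $-e$ with a prime. If (b) holds for both, our assumptions provide a nonzero $v$ orthogonal to $a$ and $a'$. Along $v$, the function $u$ is both convex and concave.

Otherwise, exchanging $e$ and $-e$ if necessary, we may assume that $U:=u+\langle p,\cdot\rangle$ is quasi-convex. Let $S:=(p+p')^\perp$ or $S:=(a')^\perp$, according as (a) or (b) was chosen for $-e$. Then $-U$ is quasi-convex on every translate of $S$. Moreover $\dim S\ge2$, because in the even case $p+p'=0$.

Let $C_c:=\{U\le c\}$ be nonempty, and let $P$ be a two-dimensional plane parallel to $S$ which meets $C_c$. Both $P\cap C_c$ and $P\setminus C_c$ are convex. By separation, $P\cap C_c$ contains a half-plane, and hence a line.

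By Theorem 6.3, the subspace $N_c:=\{v:C_c+\mathbb Rv=C_c\}$ is nonzero and increases with $c$. One of these subspaces has least dimension, and it is contained in all the others. Along a nonzero vector of it, every sublevel set is invariant. Thus $U$ is constant along this vector, and $u$ is affine along it. □

The first half of the next proof is the usual derivation of Bertini's theorem from Sard's theorem.

**Lemma 3.3** *Let $F$ be continuous and monotone on $\mathbb R^n$. Suppose that, for every $e\neq0$, $\langle F,e\rangle$ is affine along some $v_e\ne0$. Then $F$ is affine along some $v\ne0$.*

**Proof:** Let $G_k$ be a sequence of mollifications of $F+I$, converging to it locally uniformly. Each $G_k$ is $C^\infty$ and strongly monotone, and $\langle G_k,e\rangle$ is affine along $v_e$.

For fixed $k$ and $y$, consider the homogeneous cubic map $P(d):=\partial_d^3G_k(y)$. The set

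$$\Sigma:=\{(d,e):P(d)\ne0,\ \langle P(d),e\rangle=0\}$$

is empty or a smooth hypersurface of $\mathbb R^{2n}$. Suppose that

$$P(d)\ne0,\qquad\nabla_d\langle P(d),e\rangle=0.\tag{3.2}$$

By Euler's identity $(d,e)\in\Sigma$, and the tangent space there is $\mathbb R^n\times P(d)^\perp$. Hence $e$ is a critical value of the projection $\Sigma\ni(d,e)\mapsto e$. By Theorem 6.2, we can choose $e\neq0$ such that (3.2) has no solution $d$, for any $k$ and any $y\in\mathbb Q^n$.

Put $v:=v_e$. Differentiating the identity $\langle\partial_v^2G_k(y),e\rangle=0$ in $y$ shows that $\nabla_d\langle P(d),e\rangle=0$ at $d=v$. Hence $\partial_v^3G_k(y)=0$ for rational $y$, and by continuity for all $y$. So $G_k$ is a polynomial of degree at most two on each line parallel to $v$.

Monotonicity now removes the quadratic term. Fix $k,y,d$ and put

$$f_1(s,r):=\langle G_k(y+sv+rd),v\rangle,\qquad f_2(s,r):=\langle G_k(y+sv+rd),d\rangle.$$

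These are polynomials in $s$ of degree at most two, with coefficients smooth in $r$. Since $f_1$ is strictly increasing in $s$, it has the form $\sigma(r)s+\sigma_0(r)$ with $\sigma>0$. Let $\kappa(r)$ be the coefficient of $s^2$ in $f_2$. The map $(f_1,f_2)$ is monotone on $\mathbb R^2$, so

$$4\,\partial_sf_1\,\partial_rf_2\ge(\partial_rf_1+\partial_sf_2)^2.$$

Dividing by $s^2$ and letting $s\to\infty$, we obtain

$$4\sigma\kappa'\ge(\sigma'+2\kappa)^2\ge4\kappa\sigma'+4\kappa^2.$$

Thus $\rho:=\kappa/\sigma$ satisfies $\rho'\ge\rho^2$ on $\mathbb R$. If $\rho(r_0)>0$, then $1/\rho$ is positive on $[r_0,\infty)$ with derivative at most $-1$, which is impossible. The same argument applies to $-\rho(-r)$. Hence $\kappa=0$.

It follows that $\langle\partial_v^2G_k(y),d\rangle=2\kappa(0)=0$ for all $k,y,d$. Each $G_k$ is affine along $v$, and so is $F$. □

The three lemmas give a lower bound in which $\psi$ may depend on the feasible set.

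**Theorem 3.1** *Let $n\ge3$, and let $F$ be continuous and monotone on $\mathbb R^n$ and not affine along any direction. There exist $c,R_0>0$ such that*

$$m_\psi(R)\ge cR^3$$

*whenever $R\ge R_0$, $\psi$ is admissible and $(F,\psi)$ fulfils* (Q) *on $B_R$. For $n=2$ the same holds for even $\psi$.*

**Proof:** Otherwise there are sequences satisfying assumptions 1–3, and Lemmas 3.2 and 3.3 give a contradiction. □

In particular, for such an operator the matrix of a quadratic term $\frac12\langle Mz,z\rangle$ must have an eigenvalue at least $2cR$. We now come to the main result.

**Theorem 3.2** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $\psi$ be admissible and subcubic. Suppose that $F$ has rank at least 3, or that it has rank 2 and $\psi$ is even. If $(F,\psi)$ fulfils* (Q) *on every compact convex set, then $F$ is affine.*

**Proof:** We first reduce to the case of rank $n$. Let $S$ be spanned by the differences of values of $F$, and let $v\perp S$. Monotonicity gives $\langle F(y+v)-F(x),y-x\rangle\ge0$ for all $x,y$. Taking $x=y-td$, with $d$ arbitrary and $t\downarrow0$, we get $F(y+v)=F(y)$.

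If $\Pi$ is the orthogonal projection on $S$, then $F$ differs from $\Pi\circ F\circ\Pi$ by a constant. The pair $(\Pi F|_S,\psi|_S)$ satisfies our assumptions on $S$. We may therefore suppose $S=\mathbb R^n$.

By Theorem 3.1, $F$ is affine along some $v\ne0$. Thus

$$F(y+tv)=F(y)+t\,w(y),\qquad w(y):=F(y+v)-F(y).$$

Monotonicity at the points $x+tv$ and $y+tv$, for all real $t$, forces

$$\langle w(y)-w(x),y-x\rangle=0,\quad\forall x,y.\tag{3.3}$$

The set $\{w\ne0\}$ is dense. Indeed, if $w$ vanished on an open set, (3.3) would give $w\equiv0$. Then $\langle F(y)-F(x),y-x+tv\rangle\ge0$ for all $t$, so $\langle F,v\rangle$ would be constant, contrary to the rank being $n$.

By (3.3),

$$\phi(x+tv,y+tv)=\phi(x,y)+t\langle w(x),y-x\rangle,$$

and the left side is quasi-convex in $y$ for every $t$. If $w(x)\ne0$, (F1) shows that $\phi(x,\cdot)$ is convex on every line not orthogonal to $w(x)$. By continuity it is convex on every line, and then for every $x$. Proposition 2.3 shows that $F$ is affine. □

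Combining this with Proposition 2.1, we see that Fukushima's differentiability theorem has no direct analogue for VI\*.

**Corollary 3.1** *Let $F$ be continuous, strictly monotone and not affine on $\mathbb R^n$, and let $\psi$ be admissible, convex and subcubic. Suppose that $n\ge3$, or that $n=2$ and $\psi$ is even. Then, for some compact convex $K$, the function $h$ fails to be differentiable at some point of $\mathbb R^n$.*

**Remark 3.1** Translation invariance of $H$ is essential. If $F$ is $C^1$ with Lipschitz constant $\ell$, the term

$$H(x,y):=\ell\|y-x\|^2-\langle F(y)-F(x),y-x\rangle$$

is non-negative, has quadratic growth, and turns $h$ into Fukushima's function.

**Remark 3.2** In Theorem 3.1 it is not enough that $F$ be non-affine. Write $y=(y_1,y')$ and take

$$F(y):=(2y_1+\sin y_1,\ y'),\qquad\psi(z):=\tfrac\beta2z_1^2,\qquad\beta:=3R^{2/3},\quad R\ge1.$$

Let $x,y\in B_R$ and $z=y-x$. By (1.1), $\partial_d^2\phi\ge(\beta+2-|z_1|)d_1^2+2\|d'\|^2$, which is positive if $|z_1|\le\beta$. Otherwise $|\partial_1\phi|\ge\beta|z_1|/2$. Then $\partial_d\phi=0$ implies $|d_1|\le6R\|d'\|/(\beta|z_1|)$, and so $\partial_d^2\phi\ge(2-36R^2/\beta^3)\|d'\|^2>0$. By (F2), (Q) holds on $B_R$, although $m_\psi(R)=\frac32R^{8/3}$.

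## 4 CUBIC TERMS AND THE EXCEPTIONAL DIMENSIONS

At cubic growth, the operators that remain admissible under all constant perturbations can be described exactly. The use of a power of the norm to absorb a Lipschitz derivative comes from Nesterov and Polyak (2006) and Nesterov (2021).

**Theorem 4.1** *For a continuous monotone operator $F$ on $\mathbb R^n$, the following are equivalent:*

*(i) $F$ is differentiable and $\nabla F$ is Lipschitz on $\mathbb R^n$;*

*(ii) there is a strictly convex admissible $\psi$, with $\gamma(\psi)<\infty$, such that the gap function of $F+q$ is differentiable at every point of $K$, for every $q$ and every compact convex $K$;*

*(iii) there is an admissible $\psi$, with $\gamma(\psi)<\infty$, such that $(F+q,\psi)$ fulfils* (Q) *on $\mathbb R^n$ for every $q$.*

*If $\nabla F$ has Lipschitz constant $L$ and $\alpha>0$, then*

$$\psi(z):=\frac\alpha2\|z\|^2+\frac L3\|z\|^3\tag{4.1}$$

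*makes $\phi(x,\cdot)$ strongly convex on $\mathbb R^n$ for every $x$.*

**Proof:** Assume (i) and take (4.1). For unit $d$ we have $\partial_d^2\psi(z)\ge\alpha+L\|z\|$. If $F$ is smooth, (1.1) gives $\partial_d^2\phi\ge\alpha$. Strong convexity follows in general by mollification. The minimum points are therefore unique, and (ii) holds.

Proposition 2.2, applied to balls, shows that (ii) implies (iii). Under (iii), $\phi(x,\cdot)$ is convex by (F1), and Proposition 2.3 gives (i). □

For these operators, the single term (4.1) satisfies hypotheses 1–4 of Mastroeni (2005) on every feasible set. His inexact descent method thus applies whenever $F$ is also strongly monotone.

We turn to low dimensions. For $n=1$, take $F=\sinh$ and $\psi(z)=\frac\alpha2z^2$. The derivative of $\phi(x,\cdot)$ has the sign of

$$y+\frac{\sinh y}{\cosh y+\alpha}-x,$$

which is strictly increasing in $y$. So $\phi(x,\cdot)$ is strictly quasi-convex for every $x$. The plane needs a more delicate construction.

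**Theorem 4.2** *There exist a non-affine, Lipschitz, strongly monotone $C^\infty$ operator $F$ on $\mathbb R^2$ and a convex admissible $C^\infty$ function $\psi$, with $\psi(z)=O(\|z\|^{2.99})$ at infinity, such that $\phi(x,\cdot)$ is strictly quasi-convex on $\mathbb R^2$ for every $x$.*

The nonlinear part of $F$ will be $(0,u(y))$, which contributes $z_2\,\partial_d^2u$ to (1.1). We make $u$ almost convex in nearly vertical directions and almost concave in nearly horizontal ones. The large level curves of $\psi$ will resemble tall triangles, with steep sides in $\{z_2>0\}$ and a nearly flat base in $\{z_2<0\}$.

For a number or a vector $t$, put $[t]:=(1+|t|^2)^{1/2}$. Below, $d$ is a unit vector, and $c,C$ are positive constants that may change from line to line.

**Lemma 4.1** *There is a non-affine $C^\infty$ function $u$ on $\mathbb R^2$, with bounded gradient and $u(0)=0$, such that for all $y$ and $d$*

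$$|\partial_d^2u(y)|\le C[y]^{-3/5},\tag{4.2}$$

$$-C|d_1|^{7/2}\le\partial_d^2u(y)\le C|d_2|^{7/2}.\tag{4.3}$$

**Proof:** Let $s:=3/5$. Define $\chi$ by $\chi(0)=1$, $\chi'(0)=0$ and $\chi''(\tau)=s[\tau]^{-s-2}$. Then $\chi'$ is bounded and $\chi-\tau\chi'=[\tau]^{-s}$. Put $\epsilon:=\chi''(6)/12$ and

$$\omega(r):=1+\epsilon[r]^s,\qquad A(r,t):=\omega(r)\,\chi\Big(\frac t{\omega(r)}\Big),\qquad u(y):=A(y_1,y_2)-A(y_2,y_1).$$

Write $\tau:=t/\omega(r)$ and $E(r,t):=[\tau]^{-s}$. Since $\omega\ge1$,

$$[t]^{-s}\le E(r,t)\le\min\{1,\ \omega(r)^s[t]^{-s}\}.\tag{4.4}$$

The gradient $\nabla A=(\omega'E,\chi'(\tau))$ is bounded, and

$$\partial_d^2A=\frac{\chi''(\tau)}\omega(d_2-\tau\omega'd_1)^2+E\omega''d_1^2.$$

The Cauchy–Schwarz inequality gives

$$E\omega''d_1^2\le\partial_d^2A\le E\Big\{\frac s\omega d_2^2+\Big(\omega''+\frac{s\omega'^2}\omega\Big)d_1^2\Big\}.\tag{4.5}$$

Using $\omega\ge\epsilon[r]^s$ and $1-s-s^2=1/25$, we also find

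$$\omega''+\frac{s\omega'^2}\omega\le\epsilon s[r]^{s-4}\Big(1-\frac{r^2}{25}\Big).\tag{4.6}$$

By (4.4) and (4.5), $|\partial_d^2A|\le CE/\omega\le C\min\{[r]^{-s},[t]^{-s}\}$. This proves (4.2).

Since $u(y_2,y_1)=-u(y_1,y_2)$, it suffices to prove the upper bound in (4.3). By (4.2), we may assume that $|d_2|$ is small, and in particular that $d_1^2\ge1/2$.

Suppose first that $|y_1|\le6$. Then $\omega(y_1)^s\le3$, while $\omega(y_2)\le2[y_2]^s$. Hence

$$\partial_1^2u\le\epsilon E(y_1,y_2)-\frac{\chi''(6)}{\omega(y_2)}\le-3\epsilon[y_2]^{-s}\le-3\epsilon[y]^{-s}.$$

In particular $u$ is not affine. Together with (4.2), this gives $\partial_d^2u\le[y]^{-s}(C|d_2|-3\epsilon d_1^2)\le0$ for small $|d_2|$.

Suppose now that $|y_1|\ge6$. By (4.4) and $s^2+s-2\le-s$,

$$E(y_2,y_1)\,|\omega''(y_2)|\le C[y_1]^{-s}[y_2]^{s^2+s-2}\le C[y_1]^{-s}E(y_1,y_2).$$

Apply the upper bound in (4.5) to the first summand of $u$ and the lower bound to the second. With (4.6), we get

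$$\partial_d^2u\le E(y_1,y_2)\,[y_1]^{-s}\big(Cd_2^2-c[y_1]^{2s-2}\big).$$

The right side is positive only if $[y_1]^{s-1}\le C|d_2|$. In that case $[y_1]^{-s}\le C|d_2|^{3/2}$, and so $\partial_d^2u\le C|d_2|^{7/2}$. □

**Lemma 4.2** *There is a convex admissible $C^\infty$ function $\Theta$ on $\mathbb R^2$ with $\Theta(z)\le C[z]^{2.99}$ and $\partial_d^2\Theta(z)\ge[z]^{2/5}$, which has the following property. For every $N>0$ there is $C_N$ such that $|\partial_d\Theta(z)|\le N\|z\|$ implies*

$$z_2^+|d_1|^{7/2}+z_2^-|d_2|^{7/2}\le C_N\,\partial_d^2\Theta(z),\tag{4.7}$$

*where $z_2^\pm:=\max\{\pm z_2,0\}$.*

**Proof:** Let $\theta$ be a convex $C^\infty$ function which vanishes on $(-\infty,-1]$ and has slope 1 on $[0,\infty)$. For $2<a<b$, define

$$\Gamma_{a,b}(t,r):=\int_1^\infty\theta\big(t+\rho^{1-b/a}r-\rho\big)\,\rho^{b-2}\,d\rho.$$

This function is smooth, convex and nondecreasing in each variable. Let $t,r\ge0$ with $\rho_0:=\max\{t,r^{a/b}\}\ge2$. The argument of $\theta$ is non-negative for $\rho\le\rho_0$ and less than $-1$ for $\rho\ge3\rho_0$. With $\lambda:=t^b+r^a$, which is comparable to $\rho_0^b$, integration gives

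$$\Gamma_{a,b}\le C\lambda,\qquad c\lambda^{1-1/b}\le\partial_t\Gamma_{a,b}\le C\lambda^{1-1/b},\qquad\partial_r\Gamma_{a,b}\le C\lambda^{1-1/a}.\tag{4.8}$$

Take $a_1:=2.4$, $a_2:=2.9$ and $a_3:=2.99$. These exponents satisfy

$$1-\frac72\Big(1-\frac{a_i}{a_{i+1}}\Big)\le a_i-2,\qquad i=1,2.\tag{4.9}$$

Put $\zeta:=\theta(-z_2-1)$. As a function of $z_2$, it vanishes for $z_2\ge0$ and has slope $-1$ for $z_2\le-1$. Define

$$\Theta_0(z):=[z]^{a_1}+\Gamma_{a_1,a_2}([z_1],[z_2])+(1+z_1^2+\zeta^2)^{a_2/2}+\Gamma_{a_2,a_3}(\zeta,[z_1]),$$

and $\Theta:=\Theta_0-\Theta_0(0)$.

Each summand is smooth and convex, and its derivative in $z_i$ is zero or has the sign of $z_i$. So $\Theta$ is admissible, and there is no cancellation in its partial derivatives. The growth bound follows from (4.8). The first summand gives $\partial_d^2\Theta\ge[z]^{a_1-2}=[z]^{2/5}$.

Since $\partial_d^2\Theta\ge1$, it remains to prove (4.7) for large $\|z\|$ and $|z_2|>1$. From here on, constants may depend on $N$.

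*Case $z_2>1$.* Let $\lambda:=[z_1]^{a_2}+[z_2]^{a_1}\ge c\|z\|^{a_1}$. If $|z_1|\le1$, the second summand gives

$$\partial_d^2\Theta\ge\partial_t\Gamma_{a_1,a_2}\,[z_1]^{-3}d_1^2\ge c\lambda^{1-1/a_2}d_1^2\ge c\|z\|d_1^2,$$

which implies (4.7).

Let $|z_1|\ge1$. The last two summands do not depend on $z_2$ in this region. Hence (4.8) gives $|\partial_1\Theta|\ge c\lambda^{1-1/a_2}$ and $|\partial_2\Theta|+N\|z\|\le C\lambda^{1-1/a_1}$. The hypothesis on $\partial_d\Theta$ then yields

$$|d_1|\le C\lambda^{1/a_2-1/a_1}\le C\|z\|^{a_1/a_2-1}.$$

By (4.9), $z_2|d_1|^{7/2}\le C\|z\|^{a_1-2}\le C\,\partial_d^2\Theta$.

*Case $z_2<-1$.* Let $\lambda:=\zeta^{a_3}+[z_1]^{a_2}\ge c\|z\|^{a_2}$. The derivatives in $z_1$ of the first three summands are $O(\|z\|^{a_2-1})$. Hence (4.8) gives $|\partial_2\Theta|\ge c\lambda^{1-1/a_3}$ and $|\partial_1\Theta|+N\|z\|\le C\lambda^{1-1/a_2}$. It follows that $|d_2|\le C\|z\|^{a_2/a_3-1}$.

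By (4.9), $|z_2||d_2|^{7/2}\le C\|z\|^{a_2-2}$. In this region the third summand gives $\partial_d^2\Theta\ge c\|z\|^{a_2-2}$, and (4.7) follows. □

**Proof of Theorem 4.2:** Let $\mu:=1+\sup\|\nabla u\|$ and

$$F(y):=\mu y+(0,u(y)),\qquad\psi:=\Lambda\Theta,\qquad\Lambda\ge1.$$

The operator $F$ is non-affine and strongly monotone with modulus 1. It has a Lipschitz constant $\ell$, and $F(0)=0$. With $z=y-x$, (1.1) gives

$$\partial_d^2\phi\ge2+z_2\,\partial_d^2u(y)+\Lambda\,\partial_d^2\Theta(z).$$

We claim that $\partial_d\phi=0$ implies $-z_2\,\partial_d^2u(y)\le C\,\partial_d^2\Theta(z)$, with $C$ independent of $\Lambda$.

If $\|y\|\ge\|z\|$, then (4.2) gives $|z_2\,\partial_d^2u(y)|\le C[z]^{2/5}$, and the claim follows. If $\|y\|\le\|z\|$, then $\partial_d\phi=0$ gives

$$|\partial_d\Theta(z)|\le\big|\langle F(y),d\rangle+\langle\nabla F(y)d,z\rangle\big|\le2\ell\|z\|.$$

The claim now follows from (4.3) and from (4.7) with $N=2\ell$.

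Choose $\Lambda\ge C$. Then $\partial_d\phi=0$ implies $\partial_d^2\phi\ge2$, and (F2) completes the proof. □

Both low-dimensional examples extend to $\mathbb R^n$: let $F$ and $\psi$ ignore the additional variables, and give $F$ zero additional components. Condition (Q) is preserved. Hence the assumptions on rank and symmetry in Theorem 3.2 cannot be dropped in any dimension.

## 5 CONCLUDING REMARKS

For continuous strictly monotone operators in dimension at least three, Mastroeni's affine example is the only one in which a subcubic term makes the inner problem quasi-convex on every feasible set. In the plane this remains true for even terms, which include all quadratic ones. The cubic term (4.1) removes the restriction for monotone operators with Lipschitz Jacobian.

Our necessity results on differentiability use either points outside $K$ (Corollary 3.1) or constant perturbations of $F$ (Theorem 4.1). Some such requirement is needed. Let $F$ be smooth, monotone and equal to the identity outside a compact set $D$, and take $\psi=\frac\alpha2\|\cdot\|^2$. For $x\in K$, the minimum points of $\phi(x,\cdot)$ lie in the ball of radius $2\|F(x)\|/\alpha$ about $x$. For large $\alpha$, this ball either misses $D$ or has radius at most 1. In both cases $\phi(x,\cdot)$ is strictly convex on it, by (1.1). So $h$ is differentiable at the points of $K$, for every $K$.

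We have not determined the least growth exponent possible in Theorem 4.2, nor whether Theorem 3.2 extends to pseudomonotone operators.

## 6 APPENDIX

The following classical results were used above.

**Theorem 6.1** (Danskin's theorem; Auslender (1976), Chapter 4, Theorem 1.7) *Let $K\subset\mathbb R^n$ be nonempty and compact, and let $f$ and $\nabla_xf$ be continuous on $\mathbb R^n\times K$. Put $V(x):=\max_{y\in K}f(x,y)$, and let $Y(x)$ be the set of maximum points. Then*

$$V'(x;d)=\max_{y\in Y(x)}\langle\nabla_xf(x,y),d\rangle.$$

Since $V$ is locally Lipschitz, it is differentiable at $x$ iff $\nabla_xf(x,\cdot)$ is constant on $Y(x)$.

**Theorem 6.2** (Sard (1942)) *Let $\pi$ be a $C^\infty$ map from a $C^\infty$ submanifold of a Euclidean space to $\mathbb R^n$. The images of the points at which the differential of $\pi$ is not surjective form a set of Lebesgue measure zero.*

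**Theorem 6.3** (Rockafellar (1970), Sections 8, 17 and 23)

1. *A closed convex set containing a line with direction $v$ is invariant under all translations by multiples of $v$.*
2. *Let $f$ be continuous on a compact convex set $K$. Its convex envelope at $y\in K$ is the minimum of $\sum\lambda_if(y_i)$ over all convex combinations $y=\sum\lambda_iy_i$ of points of $K$. The envelope has a subgradient at every interior point of $K$.*
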